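# Counting and Parity Suffice to Prove the N − 1 Bound on Causal Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt, Glymour and Scheines showed that N − 1 experiments, each randomizing at most one variable, determine the causal graph on N > 2 variables, and that even an adaptive learner needs this many in the worst case. This note proves both statements directly from the Markov and Faithfulness assumptions, without d-separation, a search algorithm or the theory of Markov equivalence. The upper bound comes from counting the experiments in which a pair of variables can be made independent. The lower bound comes from one model built of coin tosses, and it holds even when each experiment reveals the entire joint distribution.

## Three Proofs and Their Prerequisites

Suppose N variables are related by an unknown directed acyclic graph, in which X → Y means that X is a direct cause of Y, and suppose they have no unrecorded common causes. An investigator may watch the system passively or randomize one variable, and either counts as an experiment. How many experiments does she need to be sure of the graph?

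The answer, N − 1 for N > 2, is due to Eberhardt, Glymour and Scheines (2004). The literature offers three routes to all or part of it:

1. Find the adjacencies with a search algorithm, then orient the edges.
2. Classify experiments by the kind of test they provide for each pair of variables.
3. Characterize the graphs that a set of experiments cannot distinguish, then specialize.

Route 1 is the original proof. It uses the correctness of the PC algorithm (Spirtes et al., 2000), a lemma on how interventions affect d-separation, and an orientation argument that treats the last variable separately. Necessity is argued once for fixed sequences of experiments and again, by a game against nature, for adaptive ones. That nature's replies conceal the direction of the last edge is asserted rather than derived. The replies also consist only of independence relations, although an experiment is defined to return a joint distribution.

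Route 2 is taken by Eberhardt et al. (2005), and is connected to separating systems by Hyttinen et al. (2013). A pair is settled by two opposing "directional tests", or by one of these and an "adjacency test". For what the tests reveal, the 2005 paper refers back to route 1.

Route 3 gives short derivations once a general theory is in place. Hauser and Bühlmann (2012, Theorem 10) extend the Markov equivalence theorem of Verma and Pearl (1990) to interventions, and the upper bound follows from their Corollary 13. Shanmugam et al. (2015, Theorem 2) obtain the adaptive lower bound in the framework of essential graphs and Meek's orientation rules. Choo et al. (2022) treat non-adaptive designs through the characterization of equivalence by covered edge reversals.

None of these prerequisites is needed. The appendix proves the following from the definitions. **For N > 2, randomizing any N − 1 distinct variables, one at a time and in any order, determines the graph. Every reliable procedure, adaptive or not, must in the worst case randomize N − 1 distinct variables, however much passive observation it adds.** The first statement uses only the independence relations in the data, while the second allows the procedure to use the whole distribution.

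## The Idea

Say that an experiment *separates* two variables if they are independent in it given some set of other variables. A pair with no edge is separated in every experiment. A pair with an edge is separated only when the head of that edge is randomized. So it is enough to ask, for each pair, which experiments separate it.

For example, let the true graph be X → Y → Z, and randomize X and then Y.

| Pair | Separated when X is randomized? | Separated when Y is randomized? | Conclusion |
|---|---|---|---|
| X, Z | yes | yes | no edge |
| X, Y | no | yes | edge into Y |
| Y, Z | no | no | edge into the variable never randomized |

In general a pair is separated N − 1 times, once, or never. These counts are distinct exactly when N > 2.

For the lower bound, suppose several people each hold a bit. All but the last toss a coin, and the last chooses her bit to make the sum even. The result is a uniformly random string with even sum, whoever came last. Randomizing one person's bit shows whether she came last, and shows nothing else.

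Now let every set of two or more variables play this game, following the causal order. Randomizing X then reveals only which variables precede X. Nature can therefore let the causal order be the order in which the investigator picks her targets. As long as two variables are untouched, either could be the cause of the other.

## Discussion

The count finds adjacencies and directions in a single step. It replaces the PC algorithm, the d-separation lemma and the orientation argument of the original proof. The parity model replaces the theory of equivalence classes, because the graphs to be confused produce identical distributions. One argument then covers fixed sequences, adaptive procedures, repeated experiments and passive observation.

The idealizations of the original remain. The data are perfect, and deciding whether a pair is separated may involve many conditioning sets. The variables of the parity model take finitely many values, but their number grows with N. The theorem permits this, since it places no restriction on ranges. No lower bound is claimed for a learner who knows that the model lies in a special parametric family.

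## Acknowledgements

The theorem and the game against nature belong to Eberhardt, Glymour and Scheines (2004). Nature's strategy below is theirs with the order reversed. The criterion for adjacency, reproved below, is standard (Verma and Pearl, 1990; Spirtes et al., 2000).

Orienting an edge by seeing whether an intervention removes it appears in Hauser and Bühlmann (2012, Corollary 13) and Shanmugam et al. (2015, rule R0). The count is a compact form of that idea and of the pairwise tests of route 2. The closest relative of Lemma 1 is the graphical Lemma 2 of Hauser and Bühlmann (2014). Parity distributions and independent products of distributions are familiar tools in the study of conditional independence (Geiger and Pearl, 1993; Studený, 2005). I have not seen them used for this bound.

## Appendix: Proofs

The proofs use elementary probability and no cited result.

### Assumptions:

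The assumptions are those of the original paper. A set V of N variables, with no unrecorded common causes, is governed by a directed acyclic graph G.

**Interventions:** Any variable can be randomized. This replaces its mechanism by an independent draw, uniform if the range is finite, and leaves the other mechanisms alone. The *manipulated graph* is G without the edges into the randomized variable. Under passive observation it is G.

**Markov:** In each experiment, every variable is independent of its non-descendants given its parents, in the manipulated graph.

**Faithfulness:** In each experiment, a conditional independence holds only if the Markov assumption entails it, that is, only if it holds in every distribution that is Markov for the manipulated graph.

**Perfect Data:** Distributions are known exactly, and one may condition on any set of variables.

As in the original proofs, Markov and Faithfulness apply to experimental as well as passive data. The Markov assumption holds whenever each variable is computed from its parents and its own independent coins, since its non-descendants do not use those coins.

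### Definitions:

A **model** is a graph together with mechanisms satisfying the assumptions.

An **experiment** is a passive observation or the randomization of one variable. Its result is the joint distribution of V.

A **procedure** decides, from the results so far, either to run a further experiment or to stop and name a graph. This includes both fixed sequences and adaptive choices.

A procedure is **reliable** if on every model it stops and names the true graph.

An experiment **separates** Y and Z if, in its result, they are independent given some subset of V ∖ {Y, Z}.

### Claims

**Proposition 1:** *Let N > 2. Randomizing any N − 1 distinct variables, one at a time and in any order, determines G.*

**Proof:** An experiment separates Y and Z exactly when they are non-adjacent in its manipulated graph. If they are non-adjacent, then by acyclicity one of them, say Y, is not a descendant of the other, and Markov makes them independent given the parents of Z. If instead Y → Z, then Markov allows Z to be a copy of a fair coin Y, with all other variables constant. So it entails no separation, and by Faithfulness none holds.

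Let W be the variable that is never randomized. An experiment deletes just the edges into its target, so a pair is separated

- in all N − 1 experiments, if it has no edge in G;
- only in the experiment on Z, if its edge points into a variable Z ≠ W;
- in no experiment, if its edge points into W.

Since N − 1 > 1, the count tells which case holds, and hence whether there is an edge and where it points. Q.E.D.

**Proposition 2:** *For every reliable procedure there is a model on which it randomizes at least N − 1 distinct variables.*

**Proof:** Use the models and the distributions P and P(X, S) of Lemma 1 below. Nature lists the variables in the order in which the procedure first randomizes them. It answers a passive observation with P, and a randomization of X with P(X, S), where S is the set of variables listed before X. Every ordering of V that begins with the list has a model producing all the answers given so far.

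If the list never reached length N − 1, two different orderings would begin with the final list. The procedure would run identically on their models, whose graphs differ, so it would not be reliable. Hence the list reaches length N − 1, and the ordering that completes it gives the required model. Q.E.D.

**Lemma 1:** *Each ordering of V can be given a model, with an edge from every variable to every later one, so that*

*(a) passive observation yields the same distribution P for all orderings, and*

*(b) randomizing X yields a distribution P(X, S) that depends only on X and the set S of variables before X.*

**Proof:** For every set T of two or more variables, give each member of T a bit, called its T-bit. The value of a variable is the list of its bits. The last member of T sets its T-bit to make the sum of the T-bits even. All other bits are independent fair coins. Each variable is thus computed from earlier variables and its own coins, so Markov holds in every experiment. Each variable is a direct cause of every later one, since the later member of a pair copies a bit from the earlier.

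Randomizing X replaces its bits by fair coins. Call T *broken* if its last member is randomized. In every experiment, the distribution is uniform on the assignments in which each unbroken set has even sum. Passive observation breaks no set, and randomizing X breaks exactly the sets T with X ∈ T ⊆ S ∪ {X}. This gives (a) and (b).

For Faithfulness, suppose A is independent of B given C, where A, B, C are disjoint sets of variables and A, B are non-empty. Take any Y ∈ A and Z ∈ B, and let T be either {Y, Z} or {Y, Z} ∪ C. If T were unbroken, the value of C would fix the sum, modulo 2, of the T-bits of Y and Z. It would fix neither bit, since the two can be flipped together. Then Y and Z would be dependent given C. So both sets are broken: one of Y, Z is the randomized variable X, and the other precedes X, as does all of C.

This holds for every choice of Y and Z, so one of A, B is {X}, and the other lies in S, as does C. Markov entails every such independence, because in the manipulated graph X has no parents and no descendants in S. Q.E.D.

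**Comment:** This completes the proof of the theorem. Proposition 2 contains both lower bounds of the original paper, its Propositions 2 and 3. It also shows that a reliable procedure that always includes a passive observation needs N experiments in the worst case.

Uniform randomization is only a convention. Drawing X from any other distribution q of full support multiplies each joint probability by a factor proportional to q(x). The result then depends only on X, S and q. The check of Faithfulness is unchanged, since it used only which assignments are possible.

A reader who wants only the version in which nature reports d-separation relations can replace Lemma 1 by one observation. When X is randomized in a complete graph, the only non-adjacent pairs are X, Y with Y ∈ S, and C d-separates such a pair exactly when C ⊆ S. The reason is that every variable after X is a common child of X and Y, and every path between them has a collider after X. So the relations depend only on X and S, and under passive observation there are none.

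### Other Types of Experiments

The original paper also states that fewer than N − 1 experiments suffice for N > 4 if several variables can be randomized together, independently. The argument of Proposition 1 gives this too, with the logarithmic bound of Eberhardt et al. (2005).

Choose k with 2^k > N, and label the variables by distinct strings of k bits, avoiding the string of all ones. In experiment i, randomize the variables whose label has a 1 in place i. For each pair, form the string that has a 1 in place i exactly when experiment i separates the pair. This string is all ones if the pair has no edge, and otherwise it is the label of the head of the edge. So k experiments determine G, and for N > 4 one may take k = N − 2.

Experiments that hold further variables constant fall outside the original paper's formal definition of an experiment, and are not treated here.
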